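# On minimizing symmetric set functions from inexact values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi showed that the max-back algorithm of Nagamochi and Ibaraki finds a minimum bipartition for every monotone and consistent map on n elements. We ask what remains of this theorem when the values are known only up to an additive error ε. For general maps, nothing substantially better than exhaustive search is possible. Under a quantitative form of consistency, which Rizzi's examples satisfy, the algorithm errs by O(εn). We prove that every algorithm making q oracle calls errs by Ω(εn/log q) if deterministic, and by Ω(ε√(n/log q)) if randomized, for q ≤ 2^{n/log⁴n}. This holds already for *bottleneck maps*, a class containing Rizzi's non-submodular examples. On that class both bounds are tight up to constant factors when also q ≥ n⁸. The matching algorithms are efficient in oracle calls only.

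**Key words:** max-back order, minimum bipartition, inexact oracle, lower bounds.

## Main Section

Let V be a set of n elements. A *map* d assigns a real number d(S,T) = d(T,S) to any two disjoint subsets of V. All our maps satisfy d(S,∅) = 0. Following Rizzi [9], d is *monotone* if enlarging an argument never decreases it, and *consistent* if d(A,W) ≥ d(B,W) implies d(A,W∪B) ≥ d(B,W∪A) for disjoint A, B, W. The *value* of a set S with ∅ ≠ S ≠ V is d(S,V∖S), and λ denotes the least value. The *sides* of S are S and V∖S. We write v for {v}, and log is to base 2.

Rizzi's algorithm builds a *max-back order*: starting from any element, it repeatedly appends an element v maximizing d(v,P), where P is the set already ordered. It records the last element as a candidate, identifies the last two elements, and repeats. For a monotone and consistent map, the best candidate has value λ, and O(n³) oracle calls suffice.

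An *ε-oracle* for d is a map d̃ with |d̃ − d| ≤ ε everywhere, where ε > 0 is known. The *error* of an algorithm is the true value of its output minus λ. Our question is the following.

> *How small an error can be guaranteed with q calls to an ε-oracle?*

Under Rizzi's hypotheses alone there is no useful guarantee.

**Proposition 1** *For every M ≥ ε and every randomized algorithm making at most q calls, there are a monotone and consistent map and an ε-oracle for it on which the error is M with probability at least 1 − (q+1)/(2^{n−1}−1).*

We therefore ask that a nearly true premise in the definition of consistency give a nearly true conclusion. Call a monotone map *uniformly consistent* if, for all disjoint A, B, W,

$$d(B,W\cup A)-d(A,W\cup B)\le \max\{0,\ d(B,W)-d(A,W)\}. \tag{1}$$

Call a monotone map a *bottleneck map* if, for all disjoint A, B, W,

$$d(B,W\cup A)\le \max\{d(B,W),\ d(A,W\cup B)\}. \tag{2}$$

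Since d(A,W∪B) ≥ d(A,W), condition (2) implies (1), and (1) implies consistency. Both conditions survive the identification of elements.

For example, take a hypergraph on V with nonnegative weights. Let d(S,T) be the largest weight of a hyperedge that lies inside S∪T and meets both S and T, or 0 if there is none. We call d a *hypergraph map*. It is a bottleneck map: a hyperedge counted on the left of (2) is counted by d(A,W∪B) if it meets A, and by d(B,W) otherwise.

**Proposition 2** *Run on an ε-oracle for a uniformly consistent map, Rizzi's algorithm has error at most 2(n−1)ε. For even n ≥ 4, its error can be εn/4 on a hypergraph map.*

Our main result shows that no deterministic algorithm with polynomially many calls gains more than a logarithmic factor.

**Theorem 3** *Consider an algorithm making at most q calls.*

*(a) Suppose it is deterministic and b = 1 + ⌈2 log(q+2)⌉ ≤ n. Then there are a hypergraph map with λ = 0 and at most 2q+2 hyperedges, and an ε-oracle for it, on which the error is at least εn/b.*

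*(b) Suppose it is randomized, n ≥ 5, and a = √(2n ln(16(q+1))) ≤ n. Then there are a hypergraph map with λ = 0, and an ε-oracle for it, on which the error is at least ε(n/a − 1) with probability at least 2/3.*

Since λ = 0, these bounds persist if any multiplicative loss is allowed as well. The next theorem shows that they have the right order.

**Theorem 4** *Let n be sufficiently large and n⁸ ≤ q ≤ 2^{n/log⁴n}. Put K = n/log q for deterministic algorithms, and K = √(n/log q) for randomized algorithms succeeding with probability at least 2/3. With q calls to an ε-oracle and unrestricted computation, one can find*

*(a) a set of value λ + O(Kε), if d is a bottleneck map;*

*(b) a set of value O(K(λ+ε)), if d is uniformly consistent.*

We begin with the propositions. Once a set H is fixed, call a pair (S,T) *linked* if some side of H meets both S and T.

*Proof of Proposition 1:* Choose the bipartition {H, V∖H} uniformly among the 2^{n−1}−1 nontrivial ones. Let d be 0 on unlinked pairs, M on linked pairs covering V, and ε on all other linked pairs. This map is monotone, and λ = 0.

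To check consistency, let d(A,W) ≥ d(B,W). The pairs (A,W∪B) and (B,W∪A) have the same union, so we are done if the first is linked. If it is not, then (A,B) and (A,W) are unlinked. Hence d(B,W) = 0, and (B,W∪A) is unlinked too.

Let the oracle be exact on pairs covering V and report 0 elsewhere. Fix the random bits, and consider the run in which every bipartition is answered with M. This run names at most q+1 bipartitions, counting its output. Unless {H, V∖H} is among them, it is the actual run, and its error is M. Averaging gives a fixed H. □

*Proof of Proposition 2:* We carry an error term through the induction of Stoer and Wagner [11]. Let v₁,…,vₙ be a max-back order for d̃, and put Pᵢ = {v₁,…,vᵢ}. Fix a set S, and let ℓᵢ = d(Pᵢ∩S, Pᵢ∖S). Call i a *switch* if S separates vᵢ₋₁ from vᵢ. We claim that the r-th switch i satisfies

$$d(v_i,P_{i-1})\le \ell_i+2(r-1)\varepsilon .$$

For r = 1 equality holds. Otherwise let j be the previous switch. Split Pᵢ₋₁ into the part I on the side of vᵢ and the part O on the other side. Then I ⊆ Pⱼ₋₁, so

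$$d(v_i,I)\le d(v_j,P_{j-1})+2\varepsilon\le \ell_j+2(r-1)\varepsilon\le d(O,I)+2(r-1)\varepsilon .$$

Condition (1) with (A,B,W) = (O,vᵢ,I) gives the claim.

Now take S optimal. The first phase that identifies two elements separated by S records a candidate of value at most λ + 2(n−2)ε. Choosing among the candidates by their reported values costs another 2ε.

For the example, let v₁ be the starting element and H = {v₁,v₃,…,vₙ₋₁}. Make every subset e of a side of H a hyperedge of weight ε|e|/2. The two sides of H have value 0, and all other sets have value εn/4. For each i, the numbers d(v,Pᵢ) with v ∉ Pᵢ differ by at most ε. An ε-oracle can therefore force the order v₁,…,vₙ. The algorithm then identifies vₙ₋₁ with vₙ and loses H. □

For Theorem 3 we use the reference map d₀(S,T) = h|S∪T| for nonempty S and T, with h > 0 chosen below. It is itself a hypergraph map. In both parts H is a uniformly random subset of V. Thus a pair of nonempty sets with union U is unlinked with probability 2^{1−|U|}.

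*Proof of Theorem 3(a):* Put h = ε/b and run the algorithm on d₀. Let Q consist of the queried pairs of nonempty sets and the output bipartition. Let 𝒰 be the family of their unions, so that V ∈ 𝒰. We want H to have two properties:

(i) if U ∈ 𝒰, U′ ∈ 𝒰∪{∅} and |U∖U′| ≥ b, then U∖U′ meets both sides of H;

(ii) every pair in Q whose union has at least b elements is linked.

These are at most (q+1)(q+3) < (q+2)² requirements. Each fails with probability at most 2^{1−b} ≤ (q+2)^{−2}. So a suitable H exists, and it is nontrivial by (i).

For each U ∈ 𝒰, create hyperedges U∩H and U∖H, both of weight h|U|. Let d be the resulting hypergraph map. No hyperedge meets both sides of H, so λ = 0.

Let (S,T) ∈ Q have union U′. If a hyperedge created for U lies inside U′, then U∖U′ misses a side of H. By (i), |U| < |U′| + b. Hence d(S,T) ≤ d₀(S,T) + ε.

In the other direction, if |U′| ≥ b, then (ii) shows that a hyperedge created for U′ meets both S and T. This gives d(S,T) ≥ d₀(S,T). If |U′| < b, then d₀(S,T) < ε and d(S,T) ≥ 0.

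Thus the map equal to d₀ on Q and to d elsewhere is an ε-oracle for d. On it the algorithm repeats its run, and the output has value at least hn. □

*Proof of Theorem 3(b):* Put h = ε/a. Make every subset e of a side of H a hyperedge of weight 2h|e|, and let d be the hypergraph map. Call a pair *quiet* if |d − d₀| ≤ ε on it. The oracle reports d₀ on quiet pairs and d on the others.

Fix a pair of nonempty sets with union U. If |U| ≤ a, the pair is quiet, since its d-value lies in [0, 2h|U|]. If |U| > a, it is quiet whenever it is linked and the sizes of U∩H and U∖H differ by at most a. By Hoeffding's inequality and a ≤ n, it fails to be quiet with probability at most

$$2^{1-a}+2e^{-a^2/2n}\le 4e^{-a^2/2n}=\frac1{4(q+1)} .$$

Fix the random bits and run the algorithm on d₀. With probability at least 3/4 − 2^{1−n} > 2/3, the set H is nontrivial, and all queried pairs and the output bipartition are quiet. In that event this is the actual run, λ = 0, and the output has value at least hn − ε. Averaging gives a fixed nontrivial H. □

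For Theorem 4 we keep the scheme of successive identifications, but choose the pair differently. Fix an integer b with 1 ≤ b ≤ n. Put c = 1 in the deterministic case and c = 1/2 in the randomized case. Define

$$D_i=\Big\lceil 2(i+2)\Big(1+\big(n/(2^i b)\big)^c\Big)\Big\rceil,\qquad m=\sum_{0\le i\le\log(8n)}D_i,\qquad \eta=\frac1{6m}.$$

Then m = O((n/b)^c + log²n).

Let X be a set with 2 ≤ |X| ≤ n. Suppose that each v ∈ X has a function uᵥ from the subsets of X∖v to [0,1], with uᵥ(∅) = 0 and uᵥ(X∖v) = 1. Call H ⊆ X *splitting* if, for every v, we have |uᵥ(P) − uᵥ(P′)| ≤ η whenever P and P′ agree on the side of H containing v.

**Lemma 5** *With O(n⁵16^b) evaluations of the functions uᵥ, one can find two elements of X that no splitting set separates. For c = 1 the procedure is deterministic. For c = 1/2 it fails with probability at most n(m+1)2^{−n}.*

We postpone the proof. In the following algorithm, each element of X stands for the set of original elements identified into it.

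**Algorithm 1** INEXACT_BIPARTITION (V, d̃)

1. Set X ← V.
2. Compute τ = min_v d̃(v, X∖v), and record a minimizing element as a candidate.
3. If |X| = 2, return a candidate of least reported value.
4. Set R ← 2ε/η in case (a), and R ← τ in case (b).
5. If 0 < R ≤ τ, choose a pair by Lemma 5, where uᵥ(P) is (d̃(v,P) − τ + R)/R truncated to [0,1]. Otherwise choose any pair.
6. Identify the pair and go to step 2.

*Proof of Theorem 4:* Take b = ⌊(log q)/20⌋. Then m = O(K), and the number of calls is O(n⁶16^b) = O(q^{0.95}), which is at most q for large n. The probability that some use of Lemma 5 fails tends to 0, so assume that none does.

Put Λ = λ + 2ε/η in case (a), and Λ = (λ+2ε)/η in case (b). Let H be an optimal set that has survived all identifications so far. We claim that H is splitting if τ ≥ Λ. Given v and P, split P into its part I on the side of v and its part O on the other side. By monotonicity, d(O, I∪v) ≤ λ.

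In case (a), condition (2) gives d(v,I) ≤ d(v,P) ≤ max{d(v,I), λ}. Since τ − R ≥ λ, the number max{d(v,P), τ−R} is determined by I. With an exact oracle, uᵥ(P) would therefore be determined by I. The oracle's error changes it by at most ε/R = η/2.

In case (b), condition (1) gives d(v,I) ≤ d(v,P) ≤ d(v,I) + λ. So for fixed I, the function uᵥ varies by at most (λ+2ε)/τ ≤ η.

This proves the claim. Hence either τ < Λ at some stage, or H survives until |X| = 2, where τ ≤ λ + ε < Λ. The output has value less than Λ + ε, as required. □

It remains to prove Lemma 5. We first give a condition that guarantees an inseparable pair. For 0 < k ≤ n, put L(k) = ⌈log(2n/k)⌉.

**Lemma 6** *For each v ∈ X, let wᵥ : X∖v → [0,1] have total weight kᵥ > 0. Call H compatible if, for every v, the side of H not containing v has wᵥ-weight less than kᵥ/(2L(kᵥ)). Then some two elements of X are separated by no compatible set.*

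*Proof:* Suppose not, and start with A₀ = X. While |Aᵢ| ≥ 2, divide Aᵢ into two nonempty parts by a compatible set, and let Aᵢ₊₁ be the smaller part. This ends with a singleton {v}. Put Aᵢ = {v} for all later i.

Let t = L(kᵥ). Either Aₜ = {v} or |Aₜ| ≤ n/2ᵗ ≤ kᵥ/2. In both cases wᵥ(Aₜ∖v) ≤ kᵥ/2. The set X∖Aₜ is covered by at most t sides of compatible sets, none containing v, so its weight is less than kᵥ/2. The total is then less than kᵥ, a contradiction. □

*Proof of Lemma 5:* For each v we compute weights wᵥ such that every splitting set is compatible. The pair of Lemma 6 can then be found by enumeration, with no further evaluations.

Fix v. A *state* is a vector θ ∈ [0,1]^{X∖v}. It has weights w(x) = θₓ², with total k. Let F(θ) be the expectation of uᵥ(P), where P contains each x independently with probability sin²(πθₓ/2). We start with all θₓ = 1, so that F = 1. We then make moves until none is available or k < 1/8.

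*Deterministic moves.* Here θ is the indicator vector of a set P, and F(θ) = uᵥ(P). Divide P into r = ⌈k/b⌉ blocks of size at most b. Evaluate uᵥ(P∖Y) for every subset Y of every block. A move deletes such a set Y from P, provided that

$$|Y|\ge \frac{k}{2rL(k)}\qquad\text{and}\qquad u_v(P\setminus Y)\ge u_v(P)-\eta .$$

One search for a move uses O(n2^b) evaluations.

*Randomized moves.* Put γ = 1/(1+√(k/b)). For Y ⊆ X∖v, obtain θ^Y by multiplying the coordinates in Y by 1−γ. We show below how to compute estimates F̂(θ^Y) with error at most η/2, for all Y at once. A move replaces θ by θ^Y, provided that

$$w(Y)\ge \frac{k}{2L(k)}\qquad\text{and}\qquad \hat F(\theta^Y)\ge \hat F(\theta)-2\eta .$$

Such a move decreases k by (2γ−γ²)w(Y) ≥ γw(Y).

*Number of moves.* A move of either kind decreases F by at most 3η, and decreases k by at least

$$\frac{k}{2L(k)\,(1+(k/b)^c)} .$$

When n/2^{i+1} < k ≤ n/2^i, we have L(k) ≤ i+2, so this decrease exceeds n/(2^{i+1}Dᵢ). At most Dᵢ moves therefore start in that range, and there are at most m moves in all. Consequently F ≥ 1 − 3ηm = 1/2 throughout. On the other hand,

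$$F(\theta)\le \Pr[P\ne\emptyset]\le \pi^2k/4 .$$

So k > 1/8 throughout, and the procedure stops because no move is available.

*Compatibility.* Let H be splitting, and let O be its side not containing v. Suppose that w(O) ≥ k/(2L(k)) in the final state. In the deterministic case, some block contains at least k/(2rL(k)) elements of O, and deleting them is a move. In the randomized case, couple the random sets for θ and θ^O so that they agree outside O. This shows |F(θ^O) − F(θ)| ≤ η, so Y = O is a move. Both are contradictions. Hence the final weights can serve as wᵥ.

*The estimates.* For each x, put

$$\alpha_x=\pi\theta_x/2,\qquad \beta_x=(1-\gamma)\alpha_x,\qquad p_x=\tfrac12(\sin^2\alpha_x+\sin^2\beta_x)\in(0,1).$$

Sample P by including each x independently with probability pₓ. Let Z_Y(P) be the likelihood ratio of the distribution given by θ^Y to this one. Then Z_Y(P)uᵥ(P) has mean F(θ^Y).

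We have sin²αₓ − sin²βₓ = sin(αₓ+βₓ) sin(αₓ−βₓ). The Cauchy–Schwarz inequality gives sin²(αₓ+βₓ) ≤ 4pₓ(1−pₓ). Since γ²k ≤ b, it follows that

$$\mathbb E Z_Y^2=\prod_x\Big(1+\frac{(\sin^2\alpha_x-\sin^2\beta_x)^2}{4p_x(1-p_x)}\Big)\le\prod_x(1+\gamma^2\alpha_x^2)\le e^{\pi^2\gamma^2k/4}\le16^b .$$

By Chebyshev's inequality, the mean of ⌈16^{b+1}/η²⌉ samples of Z_Y uᵥ is within η/2 of F(θ^Y) with probability at least 3/4. The median of O(n) independent such means fails with probability at most 4^{−n}. The same samples serve every Y, so all estimates are accurate except with probability 2^{−n}.

One search thus uses O(nm²16^b) evaluations. There are at most m+1 searches for each v, and m = O(n). The stated bounds follow. □

## Some Applications

We relate the results to Rizzi's examples and to earlier work, and draw two further consequences.

Hiding a random set behind a function of cardinality, as in Theorem 3(b), is the method of Feige, Mirrokni and Vondrák [2] and of Svitkina and Fleischer [12]. Singer and Vondrák [10] and Horel and Singer [5] used such arguments with erroneous oracles, for convex minimization and submodular maximization respectively. The halving in Lemma 6, importance sampling and the median of means are also standard tools.

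### Application 1 (symmetric submodular functions)

The max-back algorithm is due to Nagamochi and Ibaraki [6]. Queyranne [8] extended it to symmetric submodular functions f, which Rizzi treats through the map

$$d_f(S,T)=f(S)+f(T)-f(S\cup T).$$

Normalize f(∅) = 0. The left side of (1) then equals d_f(B,W) − d_f(A,W), so d_f is uniformly consistent. An error bound linear in n for Queyranne's algorithm goes back to Narasimhan and Bilmes [7], and Proposition 2 extends it. The maps of Theorem 3 are hypergraph maps, so that theorem gives no lower bound for submodular functions.

With exact values, Brinkmeier [1] refined Rizzi's algorithm, and Goemans and Soto [4] extended it to hereditary constraints. Fox and Woodruff [3] minimize symmetric submodular functions from exact comparisons. Our results do not decide whether the cubic number of calls is necessary for an exact oracle.

### Application 2 (bottleneck cuts in hypergraphs)

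For a hypergraph map, the value of S is the largest weight of a hyperedge cut by S. This is the bottleneck problem of [9, Application 4]. By Theorem 4, a randomized algorithm achieves error ε√n with polynomially many calls. By Theorem 3(a), a deterministic algorithm needs 2^{Ω(√n)} calls for the same guarantee. Thus inexact values make randomization exponentially useful, for a problem that has a deterministic cubic algorithm when values are exact.

The form of the oracle matters here. If hyperedges are not required to lie inside S∪T, then d(S,T) is a maximum over pairs of elements. The same holds in Rizzi's Applications 2 and 3, up to sign and an additive constant. These are bottleneck maps too, but for them querying all pairs gives error at most 2ε.

### Application 3 (relative errors)

Consider bottleneck maps whose values on pairs of nonempty sets are at least 1, with an oracle correct up to a factor e^{±ε}. Condition (2) is automatic when one of its three sets is empty, and otherwise depends only on the order of the values. Taking natural logarithms therefore turns this problem into the additive one, and exponentiating turns it back.

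In the range of Theorem 4, the best approximation ratio is thus exp(Θ(Kε)). With q = n^C calls, for a fixed C ≥ 8, a constant ratio is attainable deterministically exactly when ε = O((log n)/n). With randomization it is attainable exactly when ε = O(√((log n)/n)).

### Application 4 (almost consistent maps)

The lower bounds also limit how far the hypotheses can be relaxed when the oracle is exact. Take d and d₀ from either proof of Theorem 3. Let d\*(S,T) be the largest of 0, d(S,T) − ε, and the numbers d₀(S′,T′) such that

$$S'\subseteq S,\qquad T'\subseteq T,\qquad |d(S',T')-d_0(S',T')|\le\varepsilon .$$

Then d\* is monotone and lies within ε of d. It therefore satisfies (2) with 2ε added on the right. It also equals d₀ wherever |d − d₀| ≤ ε, so the runs considered in the proofs are runs on an exact oracle for d\*. Their output has d\*-value hn, while H has d\*-value at most ε.

Hence, for q ≤ 2^{n/log⁴n}, a slack of 2ε in (2) already forces error Ω(εn/log q) for deterministic algorithms and Ω(ε√(n/log q)) for randomized ones.

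For general uniformly consistent maps, we do not know whether the factor multiplying λ in Theorem 4(b) can be removed.
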